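# Weight condensation in modular restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assembly of $L$ restricted Boltzmann machines that Agliari, Lepre and Roscani train by supervised one-step contrastive divergence, each cue being a majority vote over $B$ of the $M$ examples of one of $K$ classes. We ask how many of its $N$ visible neurons a module still uses once training on a fixed dataset has come to rest. For many weakly informative examples, and at every sufficiently low temperature, we prove that the weights condense. If the modules inhibit one another and the classes outnumber them, the participation ratio of the weights stays bounded as $N\to\infty$. Otherwise it is $N^{\chi+o(1)}$, with an explicit exponent that equals the batch fraction $B/M$ whenever this is at most $(K-1)/(K+1)$. The result covers all fixed points when the total inhibition is below $1/2$. For any admissible inhibition it covers those that reproduce the labels, and these exist. Condensed weights misclassify at least a quarter of the test items in a regime where the empirical means classify perfectly. Finally, for total inhibition below $1/2$, we show that the stochastic algorithm localises the weights from any initial condition.

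## 1 Introduction

The equivalence between Hopfield networks and restricted Boltzmann machines (RBMs) [1, 2] suggests what a trained machine should look like. Its weights should be the stored patterns or, when only noisy examples are available, their class averages [3, 4]. Agliari, Lepre and Roscani [5] recently extended this picture to the modular networks of [6], trained by one-step contrastive divergence (CD-1) [7]. They prove that the drift at the empirical means is small once it is averaged over the generation of the dataset. They also report simulations in which the weights approach those means.

A machine, however, is trained on a single dataset, and a small drift can act for a long time. In the protocol of [5] the visible layer receives a majority vote over a random mini-batch. On a given dataset this vote is, by accident, more reproducible at some sites than at others. We therefore ask whether learning notices the difference, and *how many visible neurons the trained machine ends up using*. We find that only a vanishing fraction is used, and that inhibition between modules reduces it to a bounded number.

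General theory says little about where CD-1 stops. The update is not a gradient, and the existence theorem of [8] for regularised fixed points does not describe them. The convergence results of [9, 10] rest on conditions, such as sufficient mixing, that control the bias with respect to the likelihood gradient. Sparse weights have been measured in trained RBMs through participation ratios [11], and localised receptive fields have been traced to spatially structured, non-Gaussian inputs [12, 13]. Here the sites are independent and statistically identical. The Bose–Einstein transition of spherical RBMs [14] concerns modes of the Gibbs measure, not learnt weights. The closest mechanisms we know are synaptic competition under subtractive constraints [15] and condensation at the edge of a fitness distribution [16, 17].

Section 2 recalls the model. Section 3 states the condensation theorem, and Section 4 gives its consequences for classification and for the training trajectory. The proofs are in Appendices A and B.

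## 2 The Model

There are $L\ge1$ modules and $K\ge\max(L,2)$ classes. Module $a$ has visible neurons $\sigma^a_i=\pm1$, $i\le N$, a hidden layer $z^a\in\mathbb R^K$, and weights $w_i^a=(w_i^{\mu,a})_{\mu\le K}\in\mathbb R^K$. The coupling matrix has $g_{aa}=1$ and $g_{aa'}=-\lambda\le0$ for $a\ne a'$, with

$$\Lambda:=\lambda(L-1)<1 .$$

We set $\lambda=0$ if $L=1$. We write $\langle f\rangle:=N^{-1}\sum_if_i$ for site averages and $|\cdot|$ for the Euclidean norm.

Our hidden variables are those of [5] divided by $\sqrt N$, so the conditional laws at inverse temperature $\beta$ are as follows. Given $z$, the spins are independent with means $\tanh(\beta w_i^a\cdot z^a)$. Given $\sigma$,

$$z^a=\sum_{a'}g_{aa'}\langle w^{a'}\sigma^{a'}\rangle+\zeta^a,\qquad \zeta\sim\mathcal N\big(0,(\beta N)^{-1}g\otimes I\big).\tag{1}$$

A tuple $(\mu_1,\dots,\mu_L)$ of distinct labels is encoded in module $a$ by the *code*

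$$y^a:=e_{\mu_a}-\lambda\sum_{a'\ne a}e_{\mu_{a'}} .$$

We call the machine **rigid** if $\lambda=0$ or $K=L$, in which case $y^a$ is determined by $\mu_a$. We call it **contextual** if $\lambda>0$ and $K>L$, in which case $y^a$ also depends on the labels of the other modules.

The archetypes $\xi^\mu\in\{\pm1\}^N$ are independent and uniform. Each has $M$ examples $\eta^{\mu,m}$, whose entries agree with it independently with probability $(1+r)/2$. The empirical means are $\bar\eta^\mu=(rM)^{-1}\sum_m\eta^{\mu,m}$. A *cue* for class $\mu$ is the sitewise majority of $B$ of its examples, drawn without replacement, with $B$ odd.

Unless stated otherwise, we keep $K,L,\lambda$ fixed and let $N\to\infty$ with

$$\rho:=\frac{1-r^2}{Mr^2}>0\ \text{ fixed},\qquad \frac{M}{\log N}\to\infty,\qquad \frac BM\to b\in(0,1).\tag{2}$$

The dataset entropy $\rho$ may be arbitrarily small. The letters $c,C$ denote positive constants that depend only on $K,L,\lambda$ and, under (2), on $b,\rho$. They may change from line to line.

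## 3 Analytical Results

### 3.1 Learning rule

We use Algorithm 1 of [5] on its simple classification dataset, with all tuples equally likely. One step draws a tuple and a cue $\hat\sigma^a$ for each $\mu_a$. It then samples $\sigma$ given the codes, samples $z$ from (1), and sets

$$w_i^a\leftarrow w_i^a+\epsilon\,(\hat\sigma_i^a\,y^a-\sigma_i^a\,z^a).\tag{3}$$

Our $\epsilon$ is the product $\epsilon\beta$ of [5].

Let $s_i^\mu\in[-1,1]$ be the mean of the cue of class $\mu$ at site $i$, over mini-batches and at fixed dataset. Put

$$t_i^a:=\tanh(\beta w_i^a\cdot y^a),\qquad T^a:=\langle w^at^a\rangle,\qquad \kappa_i^a:=\mathbb E[1-(t_i^a)^2],$$

where $\mathbb E$ averages over the tuple. The sampled spins are independent, so the mean update is $\epsilon D(w)$, with (cf. [5, Lemma 4])

$$D_i^a(w)=\mathbb E\Big[s_i^{\mu_a}y^a-t_i^a\sum_{a'}g_{aa'}T^{a'}\Big]-\frac{\kappa_i^a}{N}\,w_i^a .\tag{4}$$

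**Definition 1.** A *fixed point* is a zero of $D$ for the realised dataset. Weights are *$\alpha$-faithful* if they read back every label up to an error $\alpha$:

$$\operatorname{err}(w):=\max_{a,\ \text{tuples}}|T^a-e_{\mu_a}|\le\alpha .$$

The number of sites used by module $a$ is measured by its *participation ratio*

$$\operatorname{PR}(w^a):=\frac{\big(\sum_i|w_i^a|\big)^2}{\sum_i|w_i^a|^2}.$$

For the empirical means, $\operatorname{PR}$ is of order $N$.

### 3.2 Condensation theorem

**Theorem 1.** *Assume (2). There are $\alpha>0$ and $\beta_0<\infty$, depending only on $K,L,\lambda,b,\rho$, such that the following hold for every finite $\beta\ge\beta_0$.*

*(a) With probability tending to one, $\alpha$-faithful fixed points exist. If $\Lambda<1/2$, there are no other fixed points.*

*(b) Let the machine be contextual. For every $\delta>0$ there is $C_\delta$ such that, for large $N$ and with probability at least $1-\delta$, all $\alpha$-faithful fixed points satisfy*

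$$\operatorname{PR}(w^a)\le C_\delta\qquad\text{for every }a.$$

*(c) Let the machine be rigid. Then $\log\operatorname{PR}(w^a)/\log N\to\chi$ in probability, uniformly over modules and $\alpha$-faithful fixed points, where*

$$\chi=\begin{cases} b, & b\le\frac{K-1}{K+1},\\[3pt] 2b\Big(1-\dfrac{b}{(K-1)(1-b)}\Big), & \frac{K-1}{K+1}\le b\le\frac{K-1}{K},\\[6pt] 0,& b\ge\frac{K-1}{K}.\end{cases}$$

In case (b), a single visible neuron holds at least a fraction $1/C_\delta$ of the total weight of its module. For uncoupled modules we can also compute the mass of the condensate.

**Corollary 1.** *Let $\lambda=0$ and fix $\beta\ge\beta_0$. For each fixed point and module there is a set $H$ of $o(N)$ sites such that, for every $\mu$ and in probability,*

$$\frac1N\sum_{i\notin H}\Big|w_i^{\mu,a}-\frac{\operatorname{artanh}s_i^\mu}{\beta}\Big|\to0,\qquad \frac1N\sum_{i\in H}|w_i^{\mu,a}|=1-\frac{\langle s^\mu\operatorname{artanh}s^\mu\rangle}{\beta}+o(1).$$

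Three effects lie behind Theorem 1. We describe them informally here, and the proofs do not rely on this description.

The first is competition. With one class and at zero temperature, (4) becomes $s_i-\langle|w|\rangle\operatorname{sign}w_i$, the descent direction of an exclusive lasso [18]. Each $|w_i|$ grows at rate $|s_i|$ minus a common threshold. Weight therefore moves to the sites where the *doubt* $1-|s_i|$ is smallest.

The second is the scarcity of those sites. A fraction of about $x^\gamma$ of all sites has doubt below $x$, where

$$\gamma:=(1-b)/b .$$

The last term of (4), which is negligible at the empirical means, limits the weights to order $N\theta$ when the threshold is $1-\theta$. A total weight of order $N$ then requires $N\theta^{\gamma+1}\approx1$, which leaves $N\theta^\gamma\approx N^b$ sites. For larger $b$, rare sites with small $\kappa_i^a$ dominate, and this gives the other two branches of $\chi$.

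The third is inhibition. In a contextual machine, a large weight for one class produces large fields of varying size under the codes of the other classes. With a few exceptions, a site can sustain it only if its votes are nearly certain for *all* classes. At such a site $\kappa_i^a$ nearly vanishes, and the weight can grow to order $N$.

**Remark 1.** Theorem 1 is compatible with [5, Theorem 1], which bounds the dataset-averaged drift at $\bar\eta$. It shows, however, that no faithful fixed point lies near $\bar\eta$. Indeed $\max_i|\bar\eta_i|=O(\sqrt{\log N})$ with high probability, so the cosine similarity between $w^a$ and $\bar\eta$ is at most $C\sqrt{\operatorname{PR}(w^a)\log N/N}\to0$. This includes the single machine $L=1$.

## 4 Classification and training

### 4.1 Classification

Fix a tuple, present each module with a fresh example of its class, and sample $z$ once from (1). Module $a$ answers $\arg\max_\mu z^a_\mu$.

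**Theorem 2.** *In the setting of Theorem 1, let $M=o(N)$. If the machine is rigid, assume also that $M\ge N^{b+\delta}$ for some $\delta>0$. At $w=\bar\eta$, the error probability of each module tends to zero. At every $\alpha$-faithful fixed point it is at least $1/4-o(1)$. Both statements hold in probability over the dataset.*

### 4.2 Localisation along the trajectory

Define the smallest and largest doubt of a site,

$$\underline d_i:=\min_\mu(1-|s_i^\mu|),\qquad \overline d_i:=\max_\mu(1-|s_i^\mu|).$$

Let $d_i^*:=\underline d_i$ for a rigid machine and $d_i^*:=\overline d_i$ for a contextual one. A site is *within $x$* of a vertex $v\in\{\pm1\}^K$ if $|s_i-v|_\infty\le x$. The next result is non-asymptotic and does not assume (2).

**Theorem 3.** *Let $\Lambda<1/2$. There are $m_0$ and $C$, depending only on $K,L,\lambda$, with the following property. Take any dataset in which every vertex has at least $m\ge m_0$ sites within $x\in(0,1)$. Run (3) for $n$ steps from any $w(0)$, with*

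$$\beta\ge\frac1x,\qquad \epsilon\le x,\qquad n\epsilon\ge\frac1x\Big(\frac Nm+\sum_a\langle|w^a(0)|^2\rangle\Big).$$

*Let $k$ be uniform on $\{0,\dots,n-1\}$, let $x'\in[x,1]$, and put $I:=\{i:d_i^*\le x'\}$. Then, with probability at least $1-Cx/x'$, every module has*

$$\operatorname{PR}(w^a(k))\le C|I|,$$

*and its error probability at $w(k)$ is at least $1/4-Cr\sqrt{|I|}$.*

For example, start a contextual machine at $\bar\eta$ under (2), and count sites with Lemma 4 below. Taking $x=1/\beta$, a number of steps independent of $N$ brings $\operatorname{PR}/N$ below $\beta^{-K\gamma+o(1)}$, where $o(1)$ refers to $\beta\to\infty$. If $\beta\ge N^{1/(K\gamma)+\delta}$, polynomially many steps make $\operatorname{PR}$ bounded in probability.

## 5 Conclusions

On a fixed dataset and at low temperature, supervised CD-1 with majority-vote cues selects the visible neurons whose votes happen to be most reproducible. Without inhibition their number is governed by the batch fraction. With inhibition and more classes than modules, a bounded number of them dominate. In the regime of Theorem 2, training to stationarity therefore loses the accuracy that the Hebbian initialisation already had.

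Some questions remain open. At fixed $\beta$ we describe the fixed points, but for trajectories we prove only the localisation of Theorem 3, not convergence. For $1/2\le\Lambda<1$ we do not exclude additional, unfaithful fixed points. Our constants are not optimised and depend on $K$, so we make no claim about the finite runs reported in [5]. Finally, Corollary 1 suggests a transition at $\beta=\langle s^\mu\operatorname{artanh}s^\mu\rangle$, but we have proved it only for $\beta\ge\beta_0$.

## Appendix A. Auxiliary lemmas

Each $y^a$ is uniform on the same finite set $\mathcal Y$. We write $\mathbb E_y$ for this average and $\ell=\ell(y)$ for the label of $y$, which is the index of its positive entry. We have $|y|\le\sqrt2$, and $\mathcal Y$ spans $\mathbb R^K$ because $g$ is invertible. For $u\in\mathbb R^K$, vertices $v$ and $h\in\mathbb R$,

$$\mathbb E_y|u\cdot y|\ge c|u|,\qquad v^{\ell}\,v\cdot y\ge1-\Lambda,\qquad |h|-h\tanh\beta h\le1/\beta.\tag{5}$$

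For $s\in[-1,1]^K$ set

$$U(s,u):=\mathbb E_y\big[|u\cdot y|-s^{\ell}\,u\cdot y\big]\ \ge\ \mathbb E_y\big[(1-|s^\ell|)\,|u\cdot y|\big].\tag{6}$$

We now define a subset $\mathcal C$ of the cube and a function $\psi$ on $\mathbb R^K$. Write $\mathbf 1=(1,\dots,1)$.

- In the rigid case $\mathcal Y$ is a basis. Let $\mathcal C$ be the boundary of the cube, and let $\psi(u):=\operatorname{dist}(u,\mathbb R\mathbf 1)$.
- In the contextual case $K\ge3$. The differences of codes with label $\mu$ span all $e_\nu-e_{\nu'}$ with $\nu,\nu'\neq\mu$. Hence the vectors orthogonal to all these codes are the multiples of $u_\mu:=\mathbf 1-(1-\Lambda)e_\mu$. Moreover $u_\mu\cdot y\ge1-\Lambda$ if $\ell(y)\ne\mu$. Let $\mathcal C$ consist of the vertices and of the edges incident to $\pm\mathbf 1$. Let $\psi(u)$ be the distance from $u$ to $\mathbb R\mathbf 1\cup\bigcup_\mu\mathbb Ru_\mu$.

Let $\Delta(s)$ be the sup-distance from $s$ to $\mathcal C$, so that $\underline d\le\Delta\le\overline d$.

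**Lemma 1 (Geometry of the codes).** *Let $s\in[-1,1]^K$ and $u,w\in\mathbb R^K$. Put $t(y):=\tanh(\beta w\cdot y)$ and $f(y):=t(y)-s^{\ell}$.*

*(a) $\Delta(s)|u|\le CU(s,u)$ and $d^*(s)\psi(u)\le CU(s,u)$.*

*(b) $\mathbb E_y|f|\le C\big(|\mathbb E_y[fy]|+\Delta(s)\big)$.*

*(c) If $\alpha$ is small, $\beta\ge\alpha^{-2}$ and $w\ne0$, there is a unit vector $n$ with $\big|n-w/|w|\big|\le C\alpha$ and*

$$\mathbb E_y[f\,n\cdot y]\ge U(s,n)-Ce^{-2|w|/\alpha}.$$

*Proof.* (a) The rigid case follows from (5) and (6). In the contextual case take $|u|=1$, and let $\mu$ be a label of largest doubt. Then (6) gives $U\ge c\,\overline d\operatorname{dist}(u,\mathbb Ru_\mu)$. This proves the second inequality. It also proves the first, unless $u$ is within a small constant of $\pm u_\mu/|u_\mu|$. In that case $\pm u\cdot y\ge c$ whenever $\ell(y)\neq\mu$, so $U\ge c(1\mp s^\nu)$ for all $\nu\ne\mu$. Thus $s$ is within $CU$ of an edge incident to $\pm\mathbf 1$.

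(b) This is immediate when $\mathcal Y$ is a basis. In the contextual case, moving $s$ to $\mathcal C$ changes $f$ by at most $\Delta$, so we may assume $s\in\mathcal C$. Then $s^{\ell(y)}=\lim_k\tanh(\beta w_k\cdot y)$ for all $y$, with $w_k=ks$ at a vertex and $w_k=\pm ku_\mu+\beta^{-1}\operatorname{artanh}(s^\mu)e_\mu$ inside an edge.

It therefore suffices to treat $f(y)=\tanh(\beta w\cdot y)-\tanh(\beta w'\cdot y)$, which has the sign of $(w-w')\cdot y$. Only finitely many such sign patterns exist (compare the bounds on scaled projections in [19]). For each of them fix a vector $u$ that realises it, with $|u\cdot y|\ge1$ whenever $u\cdot y\ne0$. Then $\mathbb E_y|f|\le\mathbb E_y[f\,u\cdot y]\le C|\mathbb E_y[fy]|$.

(c) Let $J:=\{y:|w\cdot y|\le\alpha|w|\}$. Consider the cone of vectors $u$ with $u\cdot y=0$ on $J$ and $\operatorname{sign}(w\cdot y)\,u\cdot y\ge0$ off $J$. Hoffman's lemma [20] states that the distance to a nonempty polyhedron is at most a constant, depending only on its constraint matrix, times the largest constraint violation. Only finitely many cones occur here, so $w/|w|$ is within $C\alpha$ of a unit vector $n$ of the cone. For every $y$ we then have $t(y)\,n\cdot y\ge(1-2e^{-2\beta\alpha|w|})|n\cdot y|$, and $\beta\alpha\ge1/\alpha$. ∎

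**Lemma 2 (Total weight).** *For $\beta\ge1$, $\langle|w^a|\rangle\le C(1+\operatorname{err}(w))$. If $\operatorname{err}(w)$ and $1/\beta$ are below a small constant, then $\langle\psi(w^a)\rangle\ge c$.*

*Proof.* By (5), $c\langle|w^a|\rangle\le\mathbb E[T^a\cdot y^a]+1/\beta$, which gives the first claim. In the rigid case $\psi$ is a seminorm, so $\langle\psi(w^a)\rangle\ge\psi(T^a)\ge c$.

In the contextual case put

$$Q:=I-\omega\mathbf 1\mathbf 1^{\mathsf T},\qquad\omega:=\frac{K-1-\Lambda}{K-1+\Lambda}\in(1/3,1).$$

For $w\in\mathbb R^K$ let $\bar t^\mu:=\mathbb E_y[\tanh(\beta w\cdot y)\mid\ell=\mu]$. We claim that

$$w\cdot Q\bar t\le C(\psi(w)+1/\beta).\tag{7}$$

This is clear unless $\psi(w)/|w|$ is below a small constant. In that case, up to a global sign, $w$ is within $\psi(w)$ of a positive multiple of $\mathbf 1$ or of some $u_\mu$. Correspondingly, $\bar t$ is within $Ce^{-c\beta|w|}$ of $\mathbf 1$, or of the segment from $\mathbf 1$ to $\mathbf 1-2e_\mu$. Now $Q\mathbf 1=(1-\omega K)\mathbf 1$ has negative entries, and

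$$u_\mu\cdot Q(\mathbf 1-2e_\mu)=(K-1-\Lambda)(3-K)\le0 .$$

Since $|w|e^{-c\beta|w|}\le C/\beta$, (7) follows.

Finally, $\langle w^a\bar t^{\mathsf T}\rangle=I+O(\operatorname{err})$. The site average of the left side of (7) is therefore $K(1-\omega)+O(\operatorname{err})$, which is bounded below by a positive constant. ∎

The next lemma follows the pattern of the perceptron convergence proof [21]. It compares the weights with a reference configuration supported on nearly certain sites.

**Lemma 3 (Comparison inequality).** *There are $m_0,\alpha_0>0$ such that the following holds. Suppose every vertex has at least $m\ge m_0$ sites within $x<1$. Then there is $w^*\in(\mathbb R^K)^N$ with $\langle|w^*|^2\rangle\le N/m$ such that*

$$\sum_a\langle D^a\cdot(w^*-w^a)\rangle\ \ge\ \sum_a\langle U(s,w^a)\rangle+c\operatorname{err}(w)^2-C\Big(x+\frac1\beta\Big)\tag{8}$$

*whenever $\operatorname{err}(w)\le\alpha_0$, with constants uniform over couplings in $[0,\lambda]$. If $\Lambda<1/2$, then (8) holds for all $w$.*

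*Proof.* Choose $m$ sites near each vertex. Let $\pi$ be the uniform probability on the chosen sites, and let $v_i$ be the vertex of site $i$. Then $\sum_i\pi_iv_iv_i^{\mathsf T}=I$. Put $w_i^*:=N\pi_iv_i$, so that $\langle|w^*|^2\rangle=KN/(2^Km)$.

For a given tuple define

$$\varphi_i^a:=1-v_i^{\mu_a}t_i^a\in[0,2],\qquad F:=\sum_{a,i}\pi_i\varphi_i^a,$$

$$\delta^a:=T^a-e_{\mu_a},\qquad\delta_*^a:=\langle w^*t^a\rangle-e_{\mu_a}=-\sum_i\pi_iv_i\,v_i^{\mu_a}\varphi_i^a .$$

Write $(\delta,\delta')_g:=\sum_{a,a'} g_{aa'}\,\delta^a\cdot\delta'^{a'}$. By (4), the left side of (8) equals

$$\mathbb E\sum_a\big\langle(s^{\mu_a}-t^a)(w^*-w^a)\cdot y^a\big\rangle+\mathbb E(\delta,\delta-\delta_*)_g-\frac1N\sum_a\big\langle\kappa^aw^a\cdot(w^*-w^a)\big\rangle .$$

By (5), the first term is at least $\sum_a\langle U(s,w^a)\rangle+\mathbb EP-C(x+1/\beta)$, where

$$P:=\sum_i\pi_i\sum_{a,a'}g_{aa'}v_i^{\mu_a}v_i^{\mu_{a'}}\varphi_i^a\ \ge\ (1-\Lambda)F .$$

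The last term is at least $-\mathbb EF/m$, because $w\cdot(w^*-w)\le|w^*|^2/4$ and $\kappa_i^a\le2\mathbb E\varphi_i^a$. Since $\mathbb E\|\delta\|_g^2\ge c\operatorname{err}^2$, it remains to prove

$$P-F/m+(\delta,\delta-\delta_*)_g\ge c\|\delta\|_g^2.\tag{9}$$

We have $|(\delta,\delta_*)_g|\le C\operatorname{err}(w)F$. This gives (9) when $\operatorname{err}(w)\le\alpha_0$ and $m\ge m_0$.

Now let $\Lambda<1/2$ and let $w$ be arbitrary. The coordinates of $v_i$ are orthonormal in $L^2(\pi)$, and $0\prec g\preceq2I$. Bessel's inequality, applied after diagonalising $g$, gives

$$\|\delta_*\|_g^2\le W:=\sum_i\pi_i\sum_{a,a'}g_{aa'}v_i^{\mu_a}v_i^{\mu_{a'}}\varphi_i^a\varphi_i^{a'}\le4F .$$

Since $1-\varphi_i^{a'}/4\in[1/2,1]$,

$$P-\frac W4=\sum_i\pi_i\sum_a\varphi_i^a\sum_{a'}g_{aa'}v_i^{\mu_a}v_i^{\mu_{a'}}\Big(1-\frac{\varphi_i^{a'}}4\Big)\ge\Big(\frac12-\Lambda\Big)F .$$

Thus $P-F/m\ge(\frac14+c)\|\delta_*\|_g^2$ for $m\ge m_0$. Completing the square gives (9). ∎

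The variables $s_i^\mu$ are independent, identically distributed and symmetric. Let $p(x):=\mathbb P(1-|s_i^\mu|\le x)$.

**Lemma 4 (Tail of the majority vote).** *Assume (2). For all $A,\delta>0$ there is $C'$ such that, for large $N$ and $N^{-A}\le x\le x'\le1$,*

$$\frac1{C'}\Big(\frac x{x'}\Big)^{\gamma+\delta}\le\frac{p(x)}{p(x')}\le C'\Big(\frac x{x'}\Big)^{\gamma-\delta}.$$

*Proof.* Write $B=2h+1$. Suppose $j$ of the $M$ entries at a site equal $-1$, and list these first. The vote is $-1$ exactly when the median position $J$ of the mini-batch is at most $j$. Hence

$$1-|s|=2\,\mathbb P\big(J\le\min(j,M-j)\big),\qquad\mathbb P(J=k)=\binom{k-1}h\binom{M-k}h\Big/\binom MB .$$

Given the archetype, $j$ has one of the laws $\operatorname{Bin}(M,(1\pm r)/2)$, with $r=O(M^{-1/2})$.

Put $k=(M-X\sqrt M)/2$, with $1\le X=o(\sqrt M)$. For $J$, the logarithm of the ratio between the masses at $k+1$ and at $k$ is

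$$\log\frac{k(M-k-h)}{(k-h)(M-k)}=\frac{2X}{\gamma\sqrt M}(1+o(1)).$$

For either binomial law it is $\frac{2X}{\sqrt M}\big(1+o(1)+O(1/X)\big)$.

All three laws are log-concave. So, for $X$ above a large constant $X_0$, each lower tail is comparable to $\sqrt M/X$ times the mass at $k$. The upper bound is a geometric series, and the lower bound keeps the last $\sqrt M/X$ terms.

Summing the logarithmic ratios, the logarithm of the tail of $J$ decreases between $X$ and $X'\ge X\ge X_0$ by

$$\frac{X'^2-X^2}{2\gamma}\big(1+o(1)+O(1/X_0)\big)+O(1).$$

The same formula holds for the binomial tails with $1$ in place of $\gamma$.

At $X_0$ all tails are bounded below, by the central limit theorems for the binomial and hypergeometric laws. One lattice step changes a tail by a bounded factor. Doubts above $N^{-A}$ involve only $X=O(\sqrt{\log N})=o(\sqrt M)$. Eliminating $X'^2-X^2$ between the two formulas and taking $X_0$ large proves the claim. ∎

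We say that a set $I$ of sites *carries* module $a$ if $\sum_{i\in I}\psi(w_i^a)\ge cN$ and $\max_{a'}\langle|w^{a'}|\rangle\le C$.

**Lemma 5 (Carrying sets).** *If $I$ carries module $a$, then $\operatorname{PR}(w^a)\le C|I|$. For every tuple, the error probability of that module is at least $1/4-Cr\sqrt{|I|}$.*

*Proof.* The first claim is Cauchy–Schwarz, since $\psi(w)\le|w|$.

For the second, $\psi(w)\le\sum_\nu|w^{\mu_a}-w^\nu|$. So some $\nu\ne\mu_a$ has $\sum_{i\in I}|w_i^{\mu_a,a}-w_i^{\nu,a}|\ge cN$. Let $X:=z^a_{\mu_a}-z^a_\nu$, and let $X_0$ be the same quantity with uniformly random inputs. A test entry is obtained by replacing a uniform sign with the archetype's entry with probability $r$. Under this coupling, $\mathbb E|X-X_0|\le Cr$.

The variable $X_0$ is a weighted sum of independent signs plus an independent centred Gaussian. Its variance satisfies $V\ge c/|I|$. Fix a small absolute constant $c_1$. If some sign has a coefficient of size at least $c_1\sqrt V$, symmetry of the remaining sum gives $\mathbb P(X_0\le-c_1\sqrt V)\ge1/4$. Otherwise the Berry–Esseen theorem gives the same bound. By Markov's inequality, $\mathbb P(X<0)\ge1/4-Cr/\sqrt V$. ∎

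## Appendix B. Proofs

The main step is a deterministic description of faithful fixed points. The parameter $\theta$ plays the role of a chemical potential.

**Proposition 1.** *Suppose $\langle\log^2(1/\underline d)\rangle\le C_0$, and allow constants to depend on $C_0$ but not on $\alpha$. Let $\alpha$ be sufficiently small, let $\beta\ge\alpha^{-2}$, and let $w$ be an $\alpha$-faithful fixed point. For each module, whose index we omit, there are $\theta\in(0,1)$, a set $H$ of sites, a vertex $v$ and a label $\mu$ with the following properties.*

1. *If $i\notin H$, then $|w_i|\le\alpha\log\big(C/(\alpha\underline d_i)\big)$.*
2. *If $i\in H$, then $\underline d_i\le C\theta$ and $|w_i|\le CN\theta/(\theta+\overline d_i)$.*
3. *We have $|w_i|\ge cN\theta/(\theta+\overline d_i)$ at every site within $c\theta$ of $v$. In the rigid case, this holds at every site within $c$ of $v$ such that $1-|s_i^\mu|\le c\theta$.*
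4. *The set $\{i\in H:d_i^*\le C\theta\}$ carries the module.*

*Proof.* **Step 1: the equation at one site.** Define

$$R(y):=\mathbb E\Big[\sum_{a'}g_{aa'}T^{a'}\,\Big|\,y^a=y\Big]-y,\qquad\Theta:=\mathbb E_y[R(y)e_{\ell}^{\mathsf T}],\qquad\theta:=\|\Theta\|.$$

Faithfulness gives $|R|\le2\alpha$ and $\theta\le2\alpha$. With $f$ as in Lemma 1, the equation $D_i=0$ reads

$$\mathbb E_y[f\,(y+R)]+\Theta s+\kappa w/N=0,\tag{10}$$

where the site index is omitted. Put $j:=\kappa|w|/N$ and $\varepsilon:=e^{-2|w|/\alpha}$. Apply Lemma 1(b) and absorb the term $C\alpha\mathbb E_y|f|$. This gives

$$\mathbb E_y|f|\le C(\theta+j+\Delta).\tag{11}$$

For $w\neq0$, multiply (10) by the vector $n$ of Lemma 1(c). We use $n\cdot w\ge|w|/2$, (11) and $\Delta\le CU(s,n)$. For small $\alpha$ we obtain

$$\tfrac12U(s,n)+\tfrac14j+n\cdot\Theta s\le C(\varepsilon+\alpha\theta).\tag{12}$$

In particular,

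$$U(s,n)+j+\Delta+\mathbb E_y|f|\le C(\varepsilon+\theta).\tag{13}$$

**Step 2: light and heavy sites.** Let $H:=\{i:\varepsilon_i\le\alpha\theta\}$. Outside $H$, (13) gives $\underline d\le C\varepsilon/\alpha$, which also holds trivially if $w=0$. This proves property 1. By the hypothesis on $\underline d$,

$$\langle 1_{H^c}|w|\rangle\le C\sqrt\alpha.\tag{14}$$

On $H$, every quantity on the left of (13) is at most $C\theta$. Moreover

$$\kappa\ge\mathbb E_y[1-|t|]\ge\overline d/K-C\theta .$$

Multiply this by $|w|/N$, which is at most $C$ by Lemma 2. We get $(\theta+\overline d)|w|/N\le C\theta$, proving property 2.

If $i\in H$ and $d_i^*>A\theta$, Lemma 1(a) and (13) give $\psi(n_i)\le C/A$. Hence $\psi(w_i)\le C(1/A+\alpha)|w_i|$. For a large constant $A$ and small $\alpha$, Lemma 2 and (14) now give property 4. In particular $H$ is nonempty, so $\theta>0$.

**Step 3: a direction in which $\Theta$ is negative.** On $H$ we have $\max_y|f|\le C\alpha$. Faithfulness and (14) then imply

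$$\langle1_H\,ws^{\mathsf T}\rangle=I+O(\sqrt\alpha).$$

By (12), $w\cdot\Theta s\le C\alpha\theta|w|$ on $H$. Summing over $H$ gives

$$\operatorname{tr}\Theta\le C\sqrt\alpha\,\theta.\tag{15}$$

For a vertex $v$, let $\mathcal K_v:=\{u:v^{\ell}u\cdot y\ge0\text{ for all }y\}$. By (5), this cone contains the ball of radius $r_0:=(1-\Lambda)/2$ about $v$. Averaging over vertices and using (15),

$$2^{-K}\sum_v\big(v\cdot\Theta v-r_0|\Theta v|\big)\le\operatorname{tr}\Theta-c\theta\le-c\theta/2 .$$

Each summand is the minimum of $u\cdot\Theta v$ over the corresponding ball. So there are a vertex $v$ and a unit vector $u\in\mathcal K_v$ with

$$u\cdot\Theta v\le-c\theta.\tag{16}$$

For this $u$ we have $U(s,u)=\mathbb E_y[(v^\ell-s^\ell)u\cdot y]\le C|s-v|_\infty$.

In the rigid case, $\mathcal K_v$ is generated by signed vectors of the basis dual to $\mathcal Y$. One generator, say the one with label $\mu$, satisfies (16) with a smaller constant. Taking it as $u$ gives $U(s,u)\le C(1-v^\mu s^\mu)$.

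**Step 4: sites near $v$ have large weights.** Multiply (10) by $u$. We use $\mathbb E_y[f\,u\cdot y]\le U(s,u)$, (11) and Lemma 1(a) to get

$$-u\cdot\Theta s\le2U(s,u)+2j+C\alpha\theta .$$

At the sites listed in property 3, with a sufficiently small constant there, (16) therefore forces $j\ge c\theta$. By (11),

$$\kappa\le2\overline d+2\mathbb E_y|f|\le C(\overline d+\theta+j).$$

Hence $|w|/N=j/\kappa\ge cj/(\overline d+\theta+j)\ge c\theta/(\overline d+\theta)$. ∎

### Proof of Theorem 1

By Lemma 4, with probability tending to one,

$$\min_i\underline d_i\ge N^{-2/\gamma}\qquad\text{and}\qquad\langle\log^2(1/\underline d)\rangle\le C_0 .$$

The first is a union bound. The second is Chebyshev's inequality for the variables truncated at that level. Fix $\alpha\le\alpha_0$ small enough for Proposition 1. Then fix $x>0$ and $\beta_0\ge\alpha^{-2}$ so that $C(x+1/\beta_0)<c\alpha^2$ in (8). With probability tending to one, every vertex has $m_0$ sites within $x$.

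**(a)** If $\Lambda<1/2$, (8) excludes zeros of $D$ with $\operatorname{err}\ge\alpha$.

For existence, let the coupling vary over $\lambda'\in[0,\lambda]$. The set $\{(\lambda',w):\operatorname{err}<\alpha\}$ is relatively open, and it is bounded by Lemma 2. By (8), $D$ has no zero with $\operatorname{err}=\alpha$. So the Brouwer degree of $-D$ on $\{\operatorname{err}<\alpha\}$ does not depend on $\lambda'$.

At $\lambda'=0$ this set contains all the zeros. Moreover, (8) and Lemma 2 give $\sum_a\langle-D^a\cdot(w^a-w^*)\rangle>0$ for all large $w$. The degree is therefore one, and a faithful fixed point exists.

**(b)** By property 3, each site within $c\theta$ of $v$ has $|w_i|\ge cN$. By Lemma 2, there are at most a constant number $m_1$ of such sites.

For a large constant $A$, Lemma 4 provides $x_N$ with $A\le Np(x_N)^K\le CA$. The number of sites within $x_N$ of a given vertex is binomial with mean at least $2^{-K}A$. Choose $A$ so that all $2^K$ counts exceed $m_1$ with probability at least $1-\delta/3$.

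On this event $\theta\le Cx_N$, for every faithful fixed point and every module. By property 4, the set $I=\{i:\overline d_i\le Cx_N\}$ then carries all of them. Lemma 4 gives $\mathbb E|I|\le CA$. Markov's inequality and Lemma 5 conclude.

**(c)** Put $q:=(K-1)\gamma$. For $0\le\upsilon\le\tau$ set

$$\phi(\upsilon):=1-\gamma\tau-q\upsilon .$$

By Lemma 4 and Markov's inequality, at most $N^{\phi+o(1)}$ sites have $\underline d\le N^{-\tau}$ and $\overline d\le N^{-\upsilon}$. In particular there are none if $\phi<0$. If $\phi>0$, Chebyshev's inequality shows that, for each $v$ and $\mu$, there are $N^{\phi+o(1)}$ sites within $cN^{-\upsilon}$ of $v$ with $1-|s^\mu|\le cN^{-\tau}$. With probability tending to one, these estimates hold on a slowly refining grid of bounded exponents. Monotonicity handles the values between grid points.

Take any sequence of such datasets and of faithful fixed points. Property 2 gives $\theta\ge cN^{-2/\gamma}$, so along a subsequence $\theta=N^{-\tau+o(1)}$. For $k=1,2$ define

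$$E_k:=\max\{\phi(\upsilon)-k(\tau-\upsilon):\ 0\le\upsilon\le\tau,\ \phi(\upsilon)\ge0\}.$$

Group the sites by the exponent of $\theta+\overline d_i$. Property 2 gives

$$\sum_{i\in H}(|w_i|/N)^k\le N^{E_k+o(1)}.$$

By property 4, the admissible set is nonempty and $E_1\ge0$. This forces $\phi(0)>0$, since $\phi(0)=0$ would give $E_1=-1/\gamma$. The maximum is thus approached at points with $\phi>0$, and property 3 gives

$$\sum_i(|w_i|/N)^k\ge N^{E_k-o(1)}.$$

Since $\langle|w|\rangle\le C$, we conclude that $E_1=0$. The expression maximised in $E_1$ is $1-(1+\gamma)\tau+(1-q)\upsilon$, and there are two cases.

- If $q>1$, the maximum is at $\upsilon=0$, so $\tau=1/(1+\gamma)=b$. The admissible range is $0\le\upsilon\le b/q$, and $E_2=-b+(2-q)_+\,b/q=-\chi$.
- If $q\le1$, the maximum is attained at the right endpoint, where $\upsilon=\tau$ or $\phi=0$. The equality $E_1=0$ forces both. Hence $\tau=1/(K\gamma)$ and $E_2=0=-\chi$.

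By property 1, the sites outside $H$ contribute $O(1/N)$ to $\sum_i(|w_i|/N)^2$. This is negligible because $\chi<1$. Since $c\le\langle|w|\rangle\le C$, we obtain $\operatorname{PR}=N^{\chi+o(1)}$. In both cases we also have

$$\theta\to0,\qquad|H|\le N^{1-\gamma\tau+o(1)}\le N^{b+o(1)}.\tag{17}$$

∎

### Proof of Corollary 1

For $\lambda=0$ the codes are the vectors $e_\mu$, and $R(e_\mu)=K\Theta e_\mu$. By (17),

$$\langle w^\mu\tanh\beta w^\mu\rangle=1+o(1).\tag{18}$$

Fix $x>0$. For large $N$, the sites with $\underline d_i\ge x$ lie outside $H$ and have bounded weights. At these sites (10) gives $\max_y|f|\le C(\theta+j)\to0$. Hence $w_i^\mu=\beta^{-1}\operatorname{artanh}s_i^\mu+o(1)$, uniformly.

The remaining sites form a fraction at most $Kp(x)+o(1)$. By property 1 and Cauchy–Schwarz, they contribute at most $C\sqrt{p(x)}+o(1)$ to $\langle1_{H^c}|w|\rangle$ and to $\langle|\operatorname{artanh}s^\mu|\rangle$. Letting $x\to0$ proves the first formula.

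By (5) and (17), the contribution of $H$ to (18) is $\langle1_H|w^\mu|\rangle+o(1)$. This proves the second formula. ∎

### Proof of Theorem 2

At $w=\bar\eta$, each $\langle\bar\eta\,\sigma^a\rangle$ is an average of $N$ independent vectors with mean $re_{\mu_a}$ and bounded variance. So (1) gives $z^a=ry^a+O_{\mathbb P}(N^{-1/2})$. Since $r^2=1/(1+\rho M)$ and $M=o(N)$, the answer is correct with probability tending to one.

At a faithful fixed point, apply Lemma 5. In the contextual case, the proof of Theorem 1(b) gives a carrying set whose size is bounded in probability. In the rigid case, property 4 and (17) give one of size at most $N^{b+o(1)}$. In both cases $r^2|I|\to0$ in probability. ∎

### Proof of Theorem 3

We may assume that $x$ is below a small constant, since otherwise the statement is empty for large $C$. Take $w^*$ from Lemma 3, and set $V_k:=\sum_a\langle|w^a(k)-w^*|^2\rangle$.

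By (1) and Lemma 2, the bracket in (3) has conditional second moment at most $C(1+\operatorname{err}(w(k))^2)$. Expand $V_{k+1}$, apply (8), and use $\epsilon\le x$ and $1/\beta\le x$. This gives

$$\mathbb E[V_{k+1}\mid w(k)]\le V_k-2\epsilon\Big(\sum_a\langle U(s,w^a(k))\rangle+c\operatorname{err}(w(k))^2-Cx\Big),$$

where the expectation is now over the algorithm. Sum over the steps and use $V_0\le2xn\epsilon$. At a uniform step $k$ we obtain

$$\mathbb E\Big[\sum_a\langle U(s,w^a(k))\rangle+\operatorname{err}(w(k))^2\Big]\le Cx .$$

By Markov's inequality, outside an event of probability $Cx$, Lemma 2 gives $\langle|w^a|\rangle\le C$ and $\langle\psi(w^a)\rangle\ge c$ for all $a$. By Lemma 1(a),

$$\langle1_{I^c}\psi(w^a)\rangle\le C\langle U(s,w^a)\rangle/x'.$$

The right side is below $c/2$ for all $a$, outside an event of probability $Cx/x'$. Then $I$ carries every module, and Lemma 5 applies. ∎
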